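# State Cooperation Can Be Worth Far More Than Message Cooperation in a Relay Channel with Strictly Causal State Information

Claude

*Autonomous unpublished manuscript*

*Abstract*—The relay channel of Li, Simeone and Yener is considered, in which only the relay learns the past channel states, and two conferencing links enable message cooperation (source to relay) and state cooperation (relay to source). The known achievable rate grows by at most one bit per conferencing bit, and never values a state bit above a message bit. It is shown that capacity obeys neither rule. First, for finite alphabets, a state link of capacity $b$ is proved to add at most $(4+\log|\mathcal Y|)\sqrt b$ bits, where $\mathcal Y$ is the output alphabet. Next, for every $\epsilon>0$, a channel is constructed whose capacity is at most $a+\epsilon$ with only a message link of capacity $a$, but at least $1/\epsilon$ with only a state link of capacity $\epsilon$. On a second channel, two links of capacity $\epsilon$ give capacity at least $1/\epsilon$, although an unlimited state link alone gives at most $\epsilon$. Finally, for a third family of channels, the capacity with state cooperation only is found in closed form on an interval of link capacities starting at zero. This family attains the square-root bound within a constant factor for all $b\le1$.

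## I. INTRODUCTION

Outdated knowledge of an independent and identically distributed (i.i.d.) state cannot raise the capacity of a point-to-point memoryless channel. It can help when there are several transmitters, because one of them may describe the state to the receiver [3]. Li, Simeone and Yener [1], [2] studied this effect for a relay that observes the state strictly causally. The relay is joined to the source by conferencing links, of capacity $a=C_{SR}$ toward the relay and $b=C_{RS}$ toward the source. Their achievable rate [1, Proposition 1] has the form
$$R_{\rm LSY}(a,b)=\max\,\min\,(I_1+a,\ I_2,\ I_3+a+b),\tag{1}$$
where neither the information quantities $I_j$ nor the set of distributions in the maximum depends on $(a,b)$. Hence
$$R_{\rm LSY}(a,b)\le R_{\rm LSY}(a+b,0)\le R_{\rm LSY}(0,0)+a+b.\tag{2}$$
According to (2), a conferencing budget is always best spent on the message, and each bit of it buys at most one bit of rate. The rate (1) is optimal in several special cases [1], [2]. Further capacity results for a helper with strictly causal state, without conferencing links, appear in [5].

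In previous work, a linear bound on the conferencing gain was established for the multiple access channel (MAC) by Willems [4], and conferencing with non-causal state was treated in [6]. Larger gains are known when an additional node, a cooperation facilitator, combines the observations of several terminals. A facilitator that sees both messages of a MAC can give a gain almost exponential in its rate [7]. Facilitators can also give a gain of infinite slope in state-dependent MACs [8] and in relay channels [9], and continuity at zero facilitator rate is studied in [10]. In contrast, reference [8] notes that merely forwarding message or state information gives at most a linear gain in the cases that had been studied.

In this work, we ask whether the capacity itself obeys (2). Can a bit about the past state, sent by a node that knows nothing about the message, be worth more than a bit of the message? We show that it can. On one family of channels, $4\log\ell$ bits of state cooperation raise the capacity from $O(\log\ell)$ to $\ell$, whereas message cooperation alone needs $\ell-O(\log\ell)$ bits to do the same. No facilitator is involved, and the capacity is multiplied by an unbounded factor. We also determine how large the effect can be: for $b\le1$, the gain is at most of order $\sqrt b\,\log|\mathcal Y|$, and this order is attained. All alphabets are finite, and the examples are built for the purpose.

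Several ingredients come from earlier work. An input that selects which state component masks the data appears in Lapidoth and Wang [11, Example 7]. We make the selection by universal hashing [12], and the exchange of a seed for a hash value is familiar from interactive communication [13]. The general upper bound uses Marton's sequential coupling [14]; a causal coupling was applied to networks in [15].

*Notation*: Logarithms are to base 2, except for $\ln$. The binary entropy function is $h$, relative entropy is $\mathrm{KL}$, and $(x)^+=\max(x,0)$. We write $x^i$ for $(x_1,\dots,x_i)$.

## II. SYSTEM MODEL

In this section, we recall the model of [1]. The channel $p(y|s,x,x_R)$ is memoryless with finite alphabets. The states are i.i.d. with law $p(s)>0$.

*Definition 1:* An $(a,b)$-*strategy* of length $n$ consists of a finite-valued random variable $W$, independent of $S^n$, and mappings that produce, for $i=1,\dots,n$:

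1) the conferencing symbols $T_{SR,i}$ from $(W,T_{RS}^{i-1})$, and $T_{RS,i}$ from $(S^{i-1},T_{SR}^{i-1})$;

2) the source input $X_i$ from $(W,T_{RS}^i)$;

3) the relay input $X_{R,i}$ from $(S^{i-1},T_{SR}^i)$.

The conferencing alphabets must satisfy $\sum_i\log|\mathcal T_{SR,i}|\le na$ and $\sum_i\log|\mathcal T_{RS,i}|\le nb$.

A code of rate $R$ is a strategy with $W$ uniform on $[1:2^{nR}]$, together with a decoder that estimates $W$ from $Y^n$. The capacity $C(a,b)$ is the supremum of the rates achievable with vanishing average error probability. By [1, Proposition 2],
$$C(a,b)\le C_{\rm full}:=\max_{p(x,x_R)}I(X,X_R;Y).\tag{3}$$

We use the following standard fact.

*Lemma 1:* $C(a,b)$ is the supremum of $\frac1nI(W;Y^n)$ over all $(a,b)$-strategies. If the relay also uses randomness independent of $(W,S^n)$, and $\xi$ is any part of it, then $I(W;Y^n|\xi)\le nC(a,b)$.

*Proof:* Fano's inequality bounds the capacity by the supremum. Conversely, repeating a strategy with fresh randomness creates a memoryless channel from $W$ to $(Y^n,\xi)$, to which the channel coding theorem applies. Some realization of the randomness has an error probability no larger than the average, and fixing it gives a deterministic code. ∎

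## III. UPPER BOUNDS ON THE COOPERATION GAIN

In this section, we bound the value of the links for an arbitrary channel.

### A. Message Cooperation

*Proposition 1:* $C(a,0)\le C(0,0)+a$.

*Proof:* When $b=0$, the sequence $U=T_{SR}^n$ is a function of $W$. Conditioning on any value of $U$ leaves a $(0,0)$-strategy. Thus $I(W;Y^n)\le H(U)+I(W;Y^n|U)\le na+nC(0,0)$. ∎

### B. State Cooperation

The same argument fails for the other link, because conditioning on its content changes the law of the state. Instead, we let the relay imitate the conditioned law.

*Proposition 2:* For every channel with finite alphabets and all $a,b\ge0$,
$$C(a,b)\le C(a,0)+(4+\log|\mathcal Y|)\sqrt b.\tag{4}$$

*Proof:* Since $C(a,b)\le\log|\mathcal Y|$, we may assume $0<b\le1$. Fix an $(a,b)$-strategy and put $T=T_{RS}^n$.

A pair $(W,T)=(w,t)$ determines $X^n$ and the value $u=u(w,t)$ of $T_{SR}^n$. Given $W=w$, the event $T=t$ occurs exactly when the relay mappings, applied to $S^n$ and $u$, produce $t$. Therefore the law of $S^n$ given $(w,t)$ depends only on $(t,u)$. Call it $Q_{t,u}$. Then
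$$\mathbb E\,\mathrm{KL}(Q_{T,u(W,T)}\|p^n)=I(S^n;T|W)\le nb.\tag{5}$$

*Removing the link.* For each $t$, define a randomized $(a,0)$-strategy as follows. The variable $W$ has law $p(w|t)$. The source sends all of $u(W,t)$ to the relay at time 1, and transmits the inputs determined by $(W,t)$. The relay applies its original mappings to a simulated state sequence $\tilde S^n$.

To generate $\tilde S_i$ after observing $S_i$, the relay computes $Q_i=Q_{t,u}(\cdot\,|\tilde S^{i-1})$, draws an independent $\xi_i$ uniformly from $[0,1]$, and sets
$$\gamma_i=\Big(1-\frac{Q_i(S_i)}{p(S_i)}\Big)^+,\qquad B_i=\mathbf 1\{\xi_i<\gamma_i\}.$$
If $B_i=0$, then $\tilde S_i=S_i$. Otherwise $\tilde S_i$ is drawn with probabilities proportional to $(Q_i-p)^+$. Given the past, $\tilde S_i$ has law $\min(p,Q_i)+(Q_i-p)^+=Q_i$, and the probability of $B_i=1$ is the total variation distance between $Q_i$ and $p$.

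Now draw $t$ from the law of $T$, and let $Y^n$ denote the output of the new strategy. For the analysis, set $\tilde Y_i=Y_i$ if $B_i=0$, and otherwise draw $\tilde Y_i$ from $p(\cdot\,|\tilde S_i,X_i,X_{R,i})$. Then $(T,W,\tilde S^n,\tilde Y^n)$ has the joint law of the corresponding variables in the original strategy. Since $I(W;T)\le nb$, Lemma 1 gives
$$\begin{aligned}I(W;\tilde Y^n)&\le nb+I(W;Y^n|\xi^n,T)+H(\tilde Y^n|Y^n,\xi^n)\\&\le nb+nC(a,0)+\sum_i\big(H(B_i|\xi_i)+\Pr[B_i=1]\log|\mathcal Y|\big).\end{aligned}\tag{6}$$

*Bounding the loss.* By (5) and the chain rule, $\sum_i\mathbb E\,\mathrm{KL}(Q_i\|p)\le nb$. Pinsker's and Jensen's inequalities then give $\sum_i\Pr[B_i=1]\le n\sqrt b$. Applying $v\ln v-v+1\ge\frac12((1-v)^+)^2$ to $v=Q_i(s)/p(s)$ gives $\sum_i\mathbb E\gamma_i^2\le2nb\ln2$.

For $v\in[0,1]$ and real $y$, we have $h(v)\le vy+\log(1+2^{-y})\le vy+2^{-y}/\ln2$. Since $\gamma_i$ is independent of $\xi_i$, the choice $y=x/\sqrt b$ yields
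$$H(B_i|\xi_i)=\int_0^1h(\Pr[\gamma_i>x])\,dx\le\frac{\mathbb E\gamma_i^2}{2\sqrt b}+\frac{\sqrt b}{(\ln2)^2}.$$
The sum over $i$ is at most $n\sqrt b\,(\ln2+(\ln2)^{-2})<3n\sqrt b$. Substituting in (6) and using $b\le\sqrt b$ proves (4). ∎

*Remark 1:* Revealing the thresholds $\xi^n$ to the destination matters here. Using $H(B_i)$ in place of $H(B_i|\xi_i)$ would give only the order $\sqrt b\log(1/b)$. Section V shows that the order in (4) cannot be improved. □

## IV. SPECIAL CASES AND CAPACITY RESULTS

In this section, we construct channels on which small links multiply the capacity by an arbitrarily large factor.

### A. Keys Selected by a Fingerprint

Let $\ell\ge2$ be a power of two, and let $\mathbb F$ be the field with $\ell^4$ elements. The *fingerprint* of a word $d\in\{0,1\}^\ell$ under the *seed* $f\in\mathbb F$ is $\phi_f(d)=\sum_{j=1}^{\ell}d(j)f^{j-1}$. A nonzero polynomial of degree below $\ell$ has fewer than $\ell$ roots. Hence, for uniform $F$,
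$$\Pr[\phi_F(d)=\phi_F(d')]\le\ell^{-3}\quad\text{whenever }d\ne d'.\tag{7}$$

The state is $S=(F,K)$, where $K:\mathbb F\to\{0,1\}^\ell$ is a table of i.i.d. uniform *keys*, independent of $F$. When the source sends a word $D$, the destination observes
$$V=D\oplus K(\phi_F(D)).\tag{8}$$

One key suffices to unmask $D$, but the relay does not know which one. The next lemma shows that no description of the state of $\ell$ bits per channel use helps much. This remains true if the description is formed non-causally and the source knows all past states.

*Lemma 2:* Let $W$ be independent of $S^n$, and let each $D_i$ be a function of $(W,S^{i-1})$. If $M$ is a function of $S^n$ with $H(M)\le n\ell$, then
$$I(W;V^n,M)\le n(\log\ell+2).\tag{9}$$

*Proof:* We relabel the keys, reveal the most likely ones to the destination, and show that $M$ says little about the one in use among the others.

*Relabeling.* Let $\Omega_i=(S^{i-1},F_i)$. Given $\Omega_i$, list $\mathbb F$ as $z_1,z_2,\dots$ so that
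$$p_r=\Pr[\phi_{F_i}(D_i)=z_r\,|\,\Omega_i]$$
is non-increasing in $r$. In particular, $p_r\le1/r$. Let $d_r$ be a conditionally most likely value of $D_i$ with fingerprint $z_r$, or the zero word if $p_r=0$. Ties are broken by a fixed rule, so these objects are functions of $\Omega_i$; their dependence on $i$ is suppressed.

Define the rank $\tau_i$ by $\phi_{F_i}(D_i)=z_{\tau_i}$, and put $\tilde K_{i,r}=K_i(z_r)\oplus d_r$. Then
$$V_i=\tilde K_{i,\tau_i}\oplus D_i\oplus d_{\tau_i}.\tag{10}$$
Given $\Omega_i$, the map from $K_i$ to $\tilde K_i$ is a bijection. Consequently all the $F_i$ and $\tilde K_{i,r}$ are independent and uniform, and $(F^i,\tilde K^i)$ determines $S^i$.

Let $G_i=(\tilde K_{i,r})_{r<\ell}$, $N_i=(\tilde K_{i,r})_{r\ge\ell}$ and $\bar M=(M,G^n)$. The variable $\bar M$ is a function of $S^n$, and so is independent of $W$. Also, $V^{i-1}$ is a function of $(W,\Omega_i)$. Therefore
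$$I(W;V^n,M)\le I(W;V^n|\bar M)\le\sum_i\big[H(V_i|\bar M)-H(V_i|\bar M,W,\Omega_i)\big].\tag{11}$$

*The first entropy.* Put $e_r=\Pr[\tau_i=r,\ D_i\ne d_r\,|\,\Omega_i]$, so that $e_r\le p_r$. Let $D_i'$ be a conditionally independent copy of $D_i$ given $S^{i-1}$, with the pair independent of $F_i$. Given $\Omega_i$ and any value of $D_i$ of rank $r$, the probability that $D_i'$ is a different word with the same fingerprint is at least $e_r$. By (7),
$$\mathbb E\sum_re_r^2\le\mathbb E\sum_rp_re_r\le\ell^{-3}.$$
The Cauchy–Schwarz inequality then gives $\mathbb E\sum_{r<\ell}e_r\le1/\ell$.

If $\tau_i<\ell$ and $D_i=d_{\tau_i}$, then by (10) $V_i$ is one of the $\ell-1$ entries of $G_i$. An index with $\ell$ values can name that entry or signal that this event failed, and in the latter case $\ell$ further bits describe $V_i$. Hence
$$H(V_i|\bar M)\le\log\ell+\ell\Pr[\tau_i\ge\ell]+1.\tag{12}$$

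*The second entropy.* For each value $\omega$ of $\Omega_i$, let $c_r=\ell-H(\tilde K_{i,r}|\bar M,\Omega_i=\omega)\ge0$. The pair $(W,\Omega_i)$ determines $\tau_i$ and $D_i\oplus d_{\tau_i}$, and $W$ is independent of $S^n$. So (10) gives
$$\begin{aligned}H(V_i|\bar M,W,\Omega_i)&=\mathbb E\sum_rp_r(\ell-c_r)\\&\ge\ell\Pr[\tau_i\ge\ell]-\frac1\ell\,\mathbb E\sum_{r\ge\ell}c_r\\&\ge\ell\Pr[\tau_i\ge\ell]-\frac1\ell\,I(N_i;\bar M,\Omega_i).\end{aligned}\tag{13}$$
The first inequality drops the terms with $r<\ell$ and uses $p_r\le1/\ell$ in the others. The second is subadditivity of entropy.

Finally, $(F^n,G^n,N^{i-1})$ determines $\Omega_i$ and is independent of $N_i$. Thus
$$\sum_iI(N_i;\bar M,\Omega_i)\le\sum_iI(N_i;M|F^n,G^n,N^{i-1})\le H(M)\le n\ell.$$
Combining this with (11)–(13) proves (9). ∎

### B. State Cooperation Only

In the *lookup channel*, the source input is $X=(D,Z)\in\{0,1\}^\ell\times\mathbb F$, the relay input is a table $X_R:\mathbb F\to\{0,1\}^\ell$, and
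$$Y=(V,\ X_R(Z)).\tag{14}$$

*Proposition 3:* For the lookup channel and every $a\ge0$,
$$C(a,0)\le a+5\log\ell+2,\qquad C(0,4\log\ell)=C_{\rm full}=\ell.\tag{15}$$

*Proof:* In a $(0,0)$-strategy, $Z^n$ is a function of $W$ with entropy at most $4n\log\ell$. Given $Z^n=z^n$, the variable $W$ is still independent of $S^n$, and $M=(X_{R,i}(z_i))_{i\le n}$ is an $n\ell$-bit function of $S^n$. By Lemma 2,
$$I(W;Y^n)\le H(Z^n)+I(W;Y^n|Z^n)\le n(5\log\ell+2).$$
Proposition 1 now gives the first claim.

Since $V$ is independent of the inputs and $X_R(Z)$ is an $\ell$-bit function of them, $C_{\rm full}\le\ell$. For achievability, the source sends a fresh message word $D_i$ at time $i$. At time $i+1$, the relay forwards $F_i$ over the conferencing link and transmits $X_{R,i+1}=K_i$, while the source transmits $Z_{i+1}=\phi_{F_i}(D_i)$. The destination thus receives the key that masked $D_i$. This delivers $(n-1)\ell$ bits in $n$ channel uses without error. ∎

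*Example 1:* For $\ell=1024$, the capacity without cooperation is at most 52 bits. A state link of 40 bits raises it to 1024 bits. A message link alone would need at least 972 bits to do so.

*Remark 2:* By (2) and (15), $R_{\rm LSY}(0,4\log\ell)\le9\log\ell+2$. The rate (1) can therefore be exponentially smaller than the capacity. In the scheme behind (1), the source uses the state link to help transmit the relay's description of the state. Here the source uses it to find out which part of the state the destination needs. □

### C. Message and State Cooperation

In the *pipe channel*, $X=D$ and $X_R$ are both $\ell$-bit words, and $Y=(V,X_R)$.

*Proposition 4:* For the pipe channel and all $a,b\ge0$,
$$C(0,b)\le\log\ell+2,\qquad C(a,0)\le a+\log\ell+2,\tag{16}$$
whereas $C(4\log\ell,4\log\ell)=C_{\rm full}=\ell$.

*Proof:* When $a=0$, Lemma 2 applies with $M=X_R^n$. This gives the first bound, and Proposition 1 gives the second. As before, $C_{\rm full}\le\ell$. To attain $\ell$, the relay forwards $F_i$ at time $i+1$. At time $i+2$, the source returns $\phi_{F_i}(D_i)$ over its conferencing link, and the relay transmits the corresponding key. ∎

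*Remark 3:* Proposition 1 thus fails once a state link is present. □

### D. Arbitrarily Small Links

*Corollary 1:* For every $\epsilon>0$, there exist channels with finite alphabets such that:

1) on the first, $C(a,0)\le a+\epsilon$ for all $a$, and $C(0,\epsilon)\ge1/\epsilon$;

2) on the second, $C(a,0)\le a+\epsilon$ and $C(0,b)\le\epsilon$ for all $a,b$, and $C(\epsilon,\epsilon)\ge1/\epsilon$.

*Proof:* Let $\ell=k^2$, with $k$ a power of two. Modify the lookup and pipe channels so that each use is *active* with probability $1/k$. In the other uses, the state is a fixed idle symbol and the output is an erasure.

The activity pattern is independent of $W$. Given the pattern, the converse arguments above apply to the active uses. Hence $C(0,0)\le(5\log\ell+2)/k$ on the first channel, and $C(0,b)\le(\log\ell+2)/k$ on the second. Proposition 1 then bounds $C(a,0)$.

For achievability, use three frames of $k$ channel uses. The source repeats a uniform $\ell$-bit word $W$ throughout the first frame. During the second frame, the relay forwards the seed of the first active use in the first frame, if there is one. On the pipe channel, the source also returns the fingerprint. Throughout the third frame, the inputs that deliver the key are repeated.

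The destination recovers $W$ whenever the first and third frames both contain an active use. This event is visible to the destination, is independent of $W$, and has probability at least $(1-e^{-1})^2>3/8$. By Lemma 1, the capacity is at least $\ell/(8k)=k/8$ when each link in use has capacity $4\log\ell/(3k)$. Taking $k$ large completes the proof. ∎

*Remark 4:* By Proposition 2, the output alphabets in Corollary 1 must grow as $\epsilon\to0$. □

## V. TWO-LANE MODEL

In this section, we show that a fixed channel can exhibit the square-root gain allowed by (4). Let $q\ge5$ be an integer. The source input is $X=(J_1,J_2,D_1,D_2,Z)\in\mathbb Z_q^5$, and the relay input is a table $X_R:\mathbb Z_q\to\mathbb Z_q$. The state $S=(A,K_1,K_2)$ consists of a lane index $A\in\{1,2\}$ and two such tables, all independent and uniform. The output is
$$Y=(A,\ J_A,\ Z,\ O,\ V_1,\ V_2),\qquad O=X_R(Z),\quad V_k=D_k+K_k(J_k).\tag{17}$$
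Here $|\mathcal Y|=2q^5$. Since $(A,V_1,V_2)$ is independent of the inputs, $C_{\rm full}=3\log q$.

The source can obtain a past key for the destination by repeating its address $J_k$ in $Z$. The repetition wastes rate only if the destination has already seen that address. The past value of $A$ tells the source which address it has seen.

### A. Capacity Results

For $0<\pi\le1$, define
$$g(\pi)=\pi\log\frac{q-1+q^{1/\pi}}{q}=\max_P\big\{P(0)\log q+\pi\,(H(P)-\log q)\big\},\tag{18}$$
where $P$ ranges over the laws on $\mathbb Z_q$. The maximizer $P_\pi$ puts mass $\rho=q^{1/\pi}/(q-1+q^{1/\pi})$ at zero and is uniform elsewhere. By continuity, $g(0)=\log q$ and $P_0$ is the point mass at zero. For $b\in[0,1]$, let $\pi_b\in[0,\frac12]$ solve $h(\pi_b)=1-b$, and put
$$L(b)=2\log q+g(\pi_b),\qquad b_q=1-h\Big(\frac{2}{2+q^{5/6}}\Big).$$
Note that $b_q>0$, and that $b_q\to1$ as $q\to\infty$.

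*Proposition 5:* For the two-lane channel, $C(0,b)\ge L(b)$ for all $b\in[0,1]$. Equality holds for $0\le b\le b_q$ and for $b=1$.

*Proof:* We first record the properties of $L$ that are needed.

*Properties of $L$.* By (18), $\kappa(\pi):=-g'(\pi)=\log q-H(P_\pi)\ge0$. For $\pi\le\frac12$ we have $\rho\ge q/(q+1)\ge\frac56$. Since $H(P_\pi)\le1+(1-\rho)\log q$, it follows that
$$\kappa(\pi)\ge\tfrac56\log q-1.\tag{19}$$
With $\pi=\pi_b$ and $v=(1-\pi)/\pi$, we have $L'(b)=\kappa(\pi)/\log v$. Thus $L$ is increasing, and (19) gives $L'\ge1$ on $(0,b_q]$.

Moreover, $L$ is concave provided that $\kappa(\pi)/\log v$ increases with $\pi\in(0,\frac12)$. Since $\kappa'(\pi)\ln2=-(\ln q)^2\rho(1-\rho)/\pi^3$, this amounts to
$$(\ln q)^2\rho(1-\rho)\,v(v+1)\ln v\le\kappa(\pi)\ln2.$$
We have $1-\rho\le q^{-v}$, $v(v+1)\ln v\le2v^3/e$ for $v\ge1$, and $x^3e^{-x}\le27e^{-3}$. So the left side is at most $54e^{-4}/\ln q<1/\ln q$. By (19), the right side is at least $\frac56\ln q-\ln2$, which exceeds $1/\ln q$ for $q\ge5$. Hence $L$ is concave.

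*Achievability.* Put $\pi=\pi_b$ and transmit in blocks of length $n$. By the rate-distortion theorem for a fair bit [16], for large $n$ there is a quantizer $A^n\mapsto\hat A^n$ with at most $2^{nb}$ values whose expected Hamming distortion $\pi'$ is arbitrarily close to $\pi$. After each block, the relay sends $\hat A^n$ to the source. Let $k_i$ be the lane other than $\hat A_i$.

For each position $i$ of each block, $W$ supplies independent uniform symbols $J_{i,1},J_{i,2},D_{i,1},D_{i,2}$ and an independent offset $\Delta_i\sim P_\pi$. In position $i$ of the next block, the source sends $Z=J_{i,k_i}+\Delta_i$ and the relay sends the table $K_{i,k_i}$. The destination knows $A^n$, and hence $k_i$. Using $Z$ and $O$ from that later position, it forms
$$(J_{i,A_i},\ Z,\ V_{i,k_i}-O).$$

Given the lane indices, these triples are the outputs of independent channels with independent inputs. The first two coordinates are functions of the inputs. Their joint entropy is $2\log q$ if $A_i=\hat A_i$, and $\log q+H(P_\pi)$ otherwise. The third coordinate is uniform and independent of the first two. Given the inputs, it equals $D_{i,k_i}$ if $\Delta_i=0$ and is uniform otherwise. The average mutual information per position is therefore
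$$2\log q+\pi'(H(P_\pi)-\log q)+P_\pi(0)\log q,$$
which tends to $L(b)$. The loss from the final block vanishes as the number of blocks grows, so Lemma 1 gives $C(0,b)\ge L(b)$.

*Converse.* The case $b=1$ follows from (3), since $L(1)=3\log q$. Let $b\le b_q$, fix a $(0,b)$-strategy, and put $\Gamma=(T_{RS}^n,Z^n)$. The sequence $T_{RS}^n$ is a function of $S^n$, and $X^n$ is a function of $(W,T_{RS}^n)$. It follows that:

- $I(W;\Gamma)\le n\log q$ and $I(S^n;\Gamma)\le nb$;
- given $\Gamma$, the variables $W$ and $S^n$ are independent, $X^n$ is a function of $W$, and $(A^n,O^n)$ is a function of $S^n$.

Order all the keys $K_{i,k}(j)$ in a fixed way. For each value of $\Gamma$, and under the corresponding conditional law, let $\pi_{i,k}=\Pr[A_i=k]$, let $P_{i,k}$ be the law of $J_{i,k}$, and define $x_{i,k,j}\in[0,1]$ by
$$H\big(K_{i,k}(j)\,\big|\,\text{earlier keys},A^n,O^n\big)=(1-x_{i,k,j})\log q.$$

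Given $W$ and $\Gamma$, the sequence $V^n$ is equivalent to the $2n$ selected keys. By the chain rule, their entropy given $(A^n,O^n)$ is at least the sum of the corresponding terms $(1-x_{i,k,j})\log q$. Now expand $I(W;\Gamma,Y^n)$ in the order $\Gamma$, $(A^n,O^n)$, $(J_{i,A_i})_{i\le n}$, $V^n$. The second term vanishes, and we obtain
$$I(W;Y^n)\le n\log q+\mathbb E\sum_{i,k}\Big[\pi_{i,k}H(P_{i,k})+\log q\sum_jP_{i,k}(j)\,x_{i,k,j}\Big].\tag{20}$$

Let $\beta=\frac1nI(A^n;\Gamma)\le b$ and $\pi_i^*=\min(\pi_{i,1},\pi_{i,2})$. Independence of the state components gives
$$\sum_i\mathbb E[1-h(\pi_i^*)]\le n\beta,\tag{21}$$
$$\log q\;\mathbb E\sum_{i,k,j}x_{i,k,j}=I(K^n;\Gamma,O^n|A^n)\le n(b-\beta)+n\log q.\tag{22}$$

Put $\lambda=g(\frac12)=\frac12\log(q+1-1/q)$, so that $1\le\lambda\le\log q$. We claim that, for all $\pi\in[0,1]$, all $P$ and all $x\in[0,1]^q$,
$$\pi H(P)+\sum_j\big(P(j)\log q-\lambda\big)x_j\le\pi\log q+(g(\pi)-\lambda)^+.\tag{23}$$
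By linearity we may take $x$ to be the indicator of a set of size $m$, and by continuity we may take $\pi>0$. The case $m=0$ is clear. For $m\ge1$, maximizing over $P$ bounds the left side by
$$\pi\log(q-m+mq^{1/\pi})-\lambda m\le\pi\log q+g(\pi)+\pi\log m-\lambda m.$$
Since $\pi\log m\le m-1\le\lambda(m-1)$, the claim follows.

Because $g$ is non-increasing, the right sides of (23) for the two lanes at time $i$ add up to $\log q+g(\pi_i^*)-\lambda$. Substituting in (20), and using (22) with $\lambda\le\log q$, gives
$$\frac1nI(W;Y^n)\le\frac1n\sum_i\mathbb E\,L\big(1-h(\pi_i^*)\big)+b-\beta\le L(\beta)+b-\beta\le L(b).$$
The second inequality follows from (21), since $L$ is concave and increasing. The last uses $L'\ge1$ on $(0,b_q]$. ∎

*Corollary 2:* For the two-lane channel with any $q\ge5$, and all $b\in[0,1]$,
$$\tfrac1{36}(4+\log|\mathcal Y|)\sqrt b\ \le\ C(0,b)-C(0,0)\ \le\ (4+\log|\mathcal Y|)\sqrt b.\tag{24}$$

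*Proof:* The upper bound is (4). The inequality $h(\pi)\ge4\pi(1-\pi)$ gives $\frac12-\pi_b\ge\frac12\sqrt b$. By Proposition 5 and (19), the gain is at least
$$g(\pi_b)-g(\tfrac12)\ge\tfrac12\big(\tfrac56\log q-1\big)\sqrt b.$$
The lower bound follows because $4+\log|\mathcal Y|=5+5\log q$ and $\log q>2.3$. ∎

### B. Numerical Results and Discussions

Table I compares the two uses of a single link of capacity $c$ for $q=2^{12}$. Here $b_q>0.97$, so Proposition 5 gives the capacity at every listed value. The last row is the bound $C(0,0)+c$, which applies both to $C(c,0)$ and to $R_{\rm LSY}(0,c)$.

TABLE I. Rates in bits per channel use, rounded to two decimals.

| $c$ | 0 | 0.001 | 0.01 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|---|---|
| State cooperation, $C(0,c)$ | 30.00 | 30.22 | 30.71 | 32.21 | 34.68 | 36.00 |
| Message cooperation, upper bound | 30.00 | 30.00 | 30.01 | 30.10 | 30.50 | 31.00 |

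At $c=0.001$, state cooperation gains more than 200 times as much as message cooperation can. By (24) and Proposition 1, this factor diverges as $c\to0$. For every $q\ge5$, one bit of state cooperation attains $C_{\rm full}$, whereas message cooperation alone needs at least $\log q-g(\frac12)\ge\frac12\log q-\frac12$ bits.

## VI. CONCLUDING REMARKS

In this work, we have compared the two conferencing links of the relay channel of [1] in terms of capacity. A message link used alone is worth at most its own rate. A state link of capacity $b\le1$ is worth at most a constant times $\sqrt b\log|\mathcal Y|$, and the two-lane channels attain this order. When the alphabets may grow, an arbitrarily small state link can turn a nearly useless channel into one of arbitrarily large capacity. We have not determined the two-lane capacity for $b_q<b<1$, nor whether similar gains occur in the Gaussian model of [1].
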